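\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\textbf{Compositional Generalization of Reversible Module Networks\\ via Function Identification}}
\author{Claude}
\date{Autonomous unpublished manuscript}
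\maketitle

\begin{abstract}
Neural module networks are meant to generalize to compositions of modules that never occur in training. When only final outputs are supervised, it is unclear why they should: the modules need not be identifiable, and a training set of polynomial size misses almost every composition. We show that reversibility of the modules closes this gap. For invertible polynomial modules, such as coupling layers built from quadratic networks, polynomially many random end-to-end examples determine the output on every input and on every program of every length. For arbitrary measure-preserving modules with $b$ bits of state, we prove a noise-tolerant counterpart: error $\epsilon$ on random programs of mean length $N$ implies error $O(\sqrt{b\epsilon}+bT^2/N)$ on each program of length $T$. Neither result assumes that the true network is generic or well conditioned. The training programs may come from any fixed Markov chain with a connected bigram graph, so $2k$ of the $k^2$ adjacent pairs of $k$ modules suffice. Lower bounds show that reversibility, connectivity, and the quadratic relation between $N$ and $T$ under noise cannot be dropped.
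\end{abstract}

\section{Introduction}

Neural networks often fail when familiar operations are combined in unfamiliar ways~\citep{lake,csordas}. Neural module networks~\citep{andreas} address this problem through their architecture. They learn one module $f_a$ for each operation $a\in[k]$, and on a program $w=a_1\ldots a_T$ and an input $x$ they predict
\begin{align*}
Y_w(x)=h\big(f_{a_T}(\cdots f_{a_1}(x)\cdots)\big),
\end{align*}
where $h$ is a readout. The hope is that modules which work in the training programs will work in all programs.

Standard generalization bounds do not justify this hope. A given test program typically has exponentially small probability under the training distribution, and often has probability zero. Xu, Bastani and Bastani~\citep{xu} proposed \emph{function identification} as a way to handle such large shifts: even if the parameters of a network cannot be recovered, the function it computes may be recovered everywhere. They established this property for quadratic neural networks (QNNs) and applied it to module networks, assuming that every intermediate state of every execution is labeled. Under that assumption, each module is a separate regression problem. They left the case of partial supervision open.

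We study the case where a training example reveals only the input, the program, and one scalar output. In this setting, function identification of the individual modules does not carry over to their compositions. QNN modules on $\R^d$ can implement a combination lock that affects the output on exactly one program of length $d-1$, so exponentially many examples are needed under any training distribution (Proposition~\ref{prop:lock}). The question is which architectures cannot hide behavior in this way.

We prove that reversible architectures cannot. Our first result (Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact}) concerns invertible polynomial modules. A number of random examples that is polynomial in $d$ and $k$ identifies $Y_w(x)$ exactly, for all $x$ and all $w$. This includes programs of unbounded length, and programs that place side by side modules which are never adjacent in training. Our second result (Theorem~\ref{thm:robust} and Corollary~\ref{cor:robust}) allows noisy labels and needs no algebraic structure. It applies to any modules that preserve the input distribution, such as arbitrary permutations of $\{0,1\}^b$. It bounds the error on the worst program by the error on a random program, with a loss that is polynomial in $b$ rather than in the number of states. In Section~\ref{sec:lower}, we show that the main assumptions are necessary. All of our guarantees are statistical; we do not give an efficient training algorithm.

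\medskip\noindent\textbf{Related work.}
Guarantees for unseen combinations are known for additive models~\citep{dong}, for components that are combined by a known function~\citep{wiedemer}, and for hypernetworks that mix modules linearly in weight space~\citep{schug}. Our condition on the training programs is a sequential analog of the connected support condition of~\citep{schug}. For sequential composition, the guarantees in~\citep{xu,abedsoltan} use labels for intermediate steps.

The closest results without such labels assume far more data. Ahuja and Mansouri~\citep{ahuja} prove length and compositional generalization for several sequence models, given infinitely many samples. Chen, Ma and Li~\citep{chen} bound the training length needed for several function classes, given the labels of all strings up to that length. Kong et al.~\citep{kong} obtain compositional generalization when every local configuration at test time has a witness in training, and Barzilai, Wolf and Basri~\citep{barzilai} study when outcome rewards lead to correct intermediate steps. For permutation automata~\citep{rivest} and random automata~\citep{cheng}, there are efficient learning algorithms whose costs are polynomial in the diversity or in the number of states. Both quantities can be exponential in $b$, or infinite, in our setting. To our knowledge, ours are the first polynomial sample bounds for worst-case nonlinear modules on high-dimensional states that hold for every program and use only end-to-end labels. Appendix~\ref{app:related} describes the origins of our techniques.

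\section{Problem Formulation}
\label{sec:problem}

A \emph{module network} on a state space $\X$ consists of modules $f_1,\ldots,f_k:\X\to\X$ and a readout $h:\X\to\R$. A \emph{program} is a word $w=a_1\ldots a_T\in[k]^*$ of length $|w|=T\ge0$. We write $f_w=f_{a_T}\circ\cdots\circ f_{a_1}$ and $Y_w=h\circ f_w$. Thus, with $\varnothing$ denoting the empty program,
\begin{align*}
Y_\varnothing=h\qquad\text{and}\qquad Y_{aw}=Y_w\circ f_a.
\end{align*}
We use $f_a,h,Y_w$ for the true network, and $\hat f_a,\hat h,\hat Y_w$ for an estimated network on the same state space. The training set consists of $n$ triples $(x_i,w_i,y_i)$, where the inputs $x_i\sim\mu$ and the programs $w_i\sim\nu$ are all independent, and $y_i$ is a possibly noisy observation of $Y_{w_i}(x_i)$. Intermediate states are never observed. Unlike~\citep{xu}, we take the program as given and do not learn a parser.

Training programs are generated by a Markov chain on $[k]$ with transition matrix $Q$ and stationary distribution $\pi$. Their length is geometric with mean $N\ge1$. Formally, let $\gamma=1/(N+1)$, and define
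\begin{align*}
\nu_s(a_1\ldots a_T)=\gamma(1-\gamma)^T\,Q(s,a_1)Q(a_1,a_2)\cdots Q(a_{T-1},a_T)\qquad\text{and}\qquad\nu=\sum_{s=1}^k\pi_s\nu_s.
\end{align*}
Here, $\nu_s$ is the law of the rest of a program after an occurrence of module $s$. From the definition,
\begin{align}
\label{eq:nu}
\nu_s(\varnothing)=\gamma,\qquad\nu_s(au)=(1-\gamma)Q(s,a)\nu_a(u),\qquad\nu(au)=(1-\gamma)\pi_a\nu_a(u).
\end{align}
The \emph{bigram graph} is the bipartite graph with a left and a right copy of $[k]$, in which the edge between left vertex $s$ and right vertex $a$ has weight $\pi_sQ(s,a)$.

\begin{assumption}
\label{as:connected}
For some $\kappa>0$, the edges of weight at least $\kappa$, which we call \emph{heavy}, connect all $2k$ vertices of the bigram graph.
\end{assumption}

This assumption implies $\pi_a\ge\kappa$ for all $a$. For uniformly random programs, it holds with $\kappa=1/k^2$. It also holds, with $\kappa=1/(2k)$, when module $a$ is followed by $a$ or by $a+1\bmod k$ with equal probability. In that case, only a $(2/k)^{T-1}$ fraction of the programs of length $T$ can occur in training.

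\begin{definition}
An estimated network achieves \emph{function identification} if $\hat Y_w(x)=Y_w(x)$ for all $x\in\X$ and all $w\in[k]^*$.
\end{definition}

Such a network has zero error under every joint shift of inputs and programs. We obtain this guarantee in Section~\ref{sec:exact}. In Section~\ref{sec:robust}, we obtain an approximate version for noisy labels that is uniform over programs of bounded length.

\section{Function Identification of Polynomial Module Networks}
\label{sec:exact}

\subsection{Invertible Polynomial Modules}

In this section, $\X=\R^d$, and the true network satisfies the following.

\begin{assumption}
\label{as:poly}
The readout $h$ and the coordinates of each module $f_a$ are polynomials of degree at most $D$, where $D\ge2$. Each $f_a$ is birational, i.e., it has an inverse given by rational functions.
\end{assumption}

The main example is a coupling layer $(x',x'')\mapsto(x'',\,x'+g(x''))$, the building block of reversible networks~\citep{dinh,gomez}. If $h$ and the coordinates of $g$ are QNNs of any width, then the assumption holds with $D=2$ for all values of the weights. Our bounds use the quantities
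\begin{align}
\label{eq:constants}
N_1=\frac{32kd^2}{\kappa},\qquad L=\lceil(N_1+1)\ln(32d)\rceil,\qquad B=\lceil dL\log_2D\rceil,\qquad N_0=\frac{32kB^2}{\kappa}.
\end{align}
Thus, $N_0=O(k^3d^6\kappa^{-3}\log^2(2d)\log^2D)$. We have not optimized these exponents.

\subsection{Generalization to All Programs}

We track the information that a set of programs reveals through the field that their outputs generate. The \emph{observation field} of the true network is
\begin{align*}
F=\R\big(Y_w:w\in[k]^*\big)\subseteq\R(x_1,\ldots,x_d).
\end{align*}
All subfields below contain $\R$. Let $\sigma_a\varphi=\varphi\circ f_a$, so that $Y_{aw}=\sigma_aY_w$. The first lemma records the consequence of invertibility that we need.

\begin{lemma}
\label{lem:auto}
Under Assumption~\ref{as:poly}, each $\sigma_a$ is an automorphism of $F$.
\end{lemma}

The proof is in Appendix~\ref{app:auto}. For a subfield $W\subseteq F$, define the \emph{escape probability}
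\begin{align*}
\esc_s(W)=\mathbb{P}_{u\sim\nu_s}[Y_u\notin W].
\end{align*}
Our goal is to show that random programs escape every proper subfield with inverse polynomial probability. We measure the distance from a subfield to $F$ in two ways, each given by a family $\cL$ of subfields and a function $c$ on it:
\begin{itemize}
\item[(I)] $\cL$ consists of the subfields that are algebraically closed in $F$, and $c(W)=\trdeg(F/W)$;
\item[(II)] $\cL$ consists of all subfields of $F$, and $c(W)=\log_2[F:W]\in[0,\infty]$.
\end{itemize}
The next lemma is the main step of the argument.

\begin{lemma}
\label{lem:escape}
Under Assumptions~\ref{as:connected} \& \ref{as:poly}, let $(\cL,c)$ be as in (I) or (II). Let $\theta\in(0,1]$ and an integer $H\ge1$ be such that $c(W)\le H$ whenever $W\in\cL$ and $\esc_s(W)\le\theta$ for some $s$. If $N\ge32kH^2/\kappa$, then
\begin{align*}
\esc_s(W)\ge\frac{\theta}{8H}\qquad(\forall s\in[k],\ \forall W\in\cL\setminus\{F\}).
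\end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:escape}. It considers a subfield that minimizes $\esc_s(W)-\alpha c(W)$. Because training programs are long, the modules map minimizers to near-minimizers. For a suitable penalty $\alpha$, submodularity makes near-minimizers unique. The minimizer is then exactly invariant under all modules, which forces it to be $F$.

In case (I), the hypothesis of the lemma is automatic with $H=d$. In case (II), it is not, since $c$ is unbounded. We obtain it by applying case (I) to shorter programs, whose outputs have controlled degree.

\begin{lemma}
\label{lem:degree}
Under Assumptions~\ref{as:connected} \& \ref{as:poly}, let $N\ge N_1$. If a subfield $W\subseteq F$ has $\esc_s(W)\le\gamma$ for some $s$, then $\log_2[F:W]\le B$.
\end{lemma}

The proof is in Appendix~\ref{app:degree}. We can now prove our first main result. The estimated network need not be polynomial or invertible.

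\begin{theorem}
\label{thm:exact}
Under Assumptions~\ref{as:connected} \& \ref{as:poly}, let $N\ge N_0$ and $\epsilon_0=\kappa\gamma/(24B)$. If an estimated network with continuous modules satisfies
\begin{align*}
\mathbb{P}_{w\sim\nu}\big[\hat Y_w\neq Y_w\text{ as functions on }\R^d\big]<\epsilon_0,
\end{align*}
then $\hat Y_w(x)=Y_w(x)$ for all $x\in\R^d$ and all $w\in[k]^*$.
\end{theorem}

\begin{proof}
Note that $N\ge N_0\ge N_1$. By Lemma~\ref{lem:degree}, case (II) of Lemma~\ref{lem:escape} applies with $\theta=\gamma$ and $H=B$. Hence,
\begin{align}
\label{eq:gap}
\esc_s(W)\ge\frac{\gamma}{8B}\qquad\text{for every $s$ and every proper subfield $W\subsetneq F$.}
\end{align}
Let $G=\{w:\hat Y_w=Y_w\}$ and $\epsilon=1-\nu(G)<\epsilon_0$. Fix $a\in[k]$, let $S=\{u:u\in G\text{ and }au\in G\}$, and let $W=\R(Y_u:u\in S)$. By (\ref{eq:nu}), and since $\nu\ge\pi_a\nu_a$ and $\gamma\le1/2$,
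\begin{align*}
\esc_a(W)\le\mathbb{P}_{u\sim\nu_a}[u\notin G]+\mathbb{P}_{u\sim\nu_a}[au\notin G]\le\frac{\epsilon}{\pi_a}+\frac{\epsilon}{(1-\gamma)\pi_a}\le\frac{3\epsilon}{\kappa}<\frac{\gamma}{8B}.
\end{align*}
Thus, $W=F$ by (\ref{eq:gap}).

For $u\in S$, we have $Y_u\circ\hat f_a=\hat Y_u\circ\hat f_a=\hat Y_{au}=Y_{au}=Y_u\circ f_a$. Therefore, $\varphi\circ\hat f_a=\varphi\circ f_a$ for every $\varphi$ in the ring $\R[Y_u:u\in S]$. Now let $w$ be any program. Since $W=F$, this ring contains elements $\varphi$ and $\psi\neq0$ with $\psi Y_w=\varphi$. Composing this identity with $\hat f_a$ and with $f_a$ and subtracting gives
\begin{align*}
(\psi\circ f_a)\cdot\big(Y_w\circ\hat f_a-Y_w\circ f_a\big)=0\qquad\text{on }\R^d.
\end{align*}
The polynomial $\psi\circ f_a=\sigma_a\psi$ is nonzero, so the second factor vanishes on a dense set. By continuity, $Y_w\circ\hat f_a=Y_w\circ f_a$. This holds for all $a$ and $w$.

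Finally, $\epsilon<\gamma=\nu(\varnothing)$, so $\varnothing\in G$. If $w\in G$, then $\hat Y_{aw}=Y_w\circ\hat f_a=Y_w\circ f_a=Y_{aw}$, so $aw\in G$. By induction on the length, $G=[k]^*$.
\end{proof}

For the sample complexity, let $\mathcal{H}$ be any family of networks that contains the true network and whose modules and readouts have degree at most $D$. Such a network has at most $P=(kd+1)\binom{d+D}{D}$ coefficients. For QNNs, $P=O(kd^3)$ regardless of the width.

\begin{corollary}
\label{cor:exact}
Under Assumptions~\ref{as:connected} \& \ref{as:poly}, let $N\ge N_0$, and let $\mu$ be any distribution with a Lebesgue density. Suppose that $y_i=Y_{w_i}(x_i)$ for all but at most $\epsilon_0n/10$ examples, whose labels are arbitrary. There is a universal constant $C$ such that if
\begin{align*}
n\ge CN^2\big(PN\log D\cdot\log^2N+\log(1/\delta)\big),
\end{align*}
then with probability at least $1-\delta$, every network in $\mathcal{H}$ that minimizes $|\{i:\hat Y_{w_i}(x_i)\ne y_i\}|$ achieves function identification.
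\end{corollary}

The proof is in Appendix~\ref{app:corexact}. With $N=N_0$ and $D$ fixed, both the number of examples and their mean length are polynomial in $d$, $k$ and $1/\kappa$. Neither depends on the weights of the true network or on the length of the test program.

\section{Robust Generalization of Measure-Preserving Networks}
\label{sec:robust}

The argument above relies on exact identities. We now allow noisy labels and general modules.

\subsection{Main Result}

Let $(\X,\mu)$ be any probability space, and let all maps be measurable. We use the metric $\ell(y,y')=\min\{1,|y-y'|\}$, which is the zero-one loss for integer labels. The error on a program and the error on the training distribution are
\begin{align*}
\Err(w)=\E_{x\sim\mu}\big[\ell(\hat Y_w(x),Y_w(x))\big]\qquad\text{and}\qquad\epsilon=\E_{w\sim\nu}[\Err(w)].
\end{align*}

\begin{assumption}
\label{as:preserve}
Every true module $f_a$ and every estimated module $\hat f_a$ preserves $\mu$.
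\end{assumption}

\begin{assumption}
\label{as:memory}
For some $b\ge1$ and $\beta\ge0$, there is a countable partition of $\X$ with entropy $-\sum_A\mu(A)\ln\mu(A)\le b$, such that $|Y_w(x)-Y_w(z)|\le\beta$ for all $w$ whenever $x$ and $z$ lie in the same cell.
\end{assumption}

Assumption~\ref{as:memory} bounds the memory of the true network only. It is automatic if $\X$ is finite, with $b=\max\{1,\ln|\X|\}$ and $\beta=0$. For instance, let $\mu$ be uniform on $(\mathbb{Z}/q\mathbb{Z})^d$. Every coupling layer $(x',x'')\mapsto(x'',x'+g(x''))$ preserves $\mu$, where $g$ can be a quantized ReLU network of any depth, or any other function. The readouts are also arbitrary. A second example is given by orthogonal modules with a $1$-Lipschitz readout, as in unitary recurrent networks~\citep{arjovsky}. If $\mu$ is uniform on the unit sphere, then we can take $b=d\ln(1+4/\beta)$ for any $\beta\in(0,1]$.

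\begin{theorem}
\label{thm:robust}
Under Assumptions~\ref{as:connected}, \ref{as:preserve} \& \ref{as:memory}, every program $w\in[k]^*$ satisfies
\begin{align*}
\Err(w)\le14\sqrt{b(\epsilon+\beta)}+\frac{256k}{\kappa}\cdot\frac{b\,|w|^2}{N}.
\end{align*}
\end{theorem}

The proof is in Section~\ref{sec:robustproof}. The theorem turns any on-distribution guarantee into a guarantee under arbitrary shifts of the program. We state one instance, which covers networks with finite-precision weights.

\begin{corollary}
\label{cor:robust}
Under Assumptions~\ref{as:connected} \& \ref{as:memory}, let $\mathcal{H}$ be a finite family of networks with $\mu$-preserving modules and readouts in $[0,1]$ that contains the true network. Suppose that the examples are i.i.d., with $y_i\in[0,1]$ and $\E[y_i\mid x_i,w_i]=Y_{w_i}(x_i)$. With probability at least $1-\delta$, the least squares estimator over $\mathcal{H}$ satisfies
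\begin{align*}
\Err(w)\le14\sqrt{b}\left(\frac{10\ln(|\mathcal{H}|/\delta)}{n}\right)^{1/4}+14\sqrt{b\beta}+\frac{256k}{\kappa}\cdot\frac{b\,|w|^2}{N}\qquad(\forall w\in[k]^*).
\end{align*}
\end{corollary}

The proof is in Appendix~\ref{app:corrobust}. For a finite state space, error $\eta$ on all programs of length at most $T$ therefore requires only $n=O(b^2\eta^{-4}\log(|\mathcal{H}|/\delta))$ examples of mean length $N=O(kbT^2/(\kappa\eta))$. The training programs must be longer than the test programs; Proposition~\ref{prop:length} shows that this is unavoidable.

The error $\Err(w)$ is an average over inputs. It gives a uniform bound whenever each $Y_w$ lies in a class that is functionally identified in the sense of~\citep{xu}. For example, suppose that both networks have orthogonal modules and QNN readouts $x^\top\phi x$ with $0\preceq\phi\preceq I$, and that $\mu$ is uniform on the unit sphere. Then $\hat Y_w(x)-Y_w(x)=x^\top\Delta x\in[-1,1]$ for a symmetric matrix $\Delta$, and $\E[(x^\top\Delta x)^2]\ge2\|\Delta\|_F^2/(d(d+2))$. Hence, $\sup_x(\hat Y_w(x)-Y_w(x))^2\le\frac12d(d+2)\Err(w)$.

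\subsection{Proof of Theorem~\ref{thm:robust}}
\label{sec:robustproof}

The two networks may encode intermediate results differently, so we cannot compare their states directly. Instead, we translate a state $x$ of the estimated network into a distribution over states $z$ of the true network, favoring those that behave like $x$ on random programs. For a parameter $m>0$, define
\begin{align*}
\hat\rho_s(x,z)=\E_{u\sim\nu_s}\big[\ell(\hat Y_u(x),Y_u(z))\big],\qquad\hat Z_s(x)=\int e^{-m\hat\rho_s(x,z)}d\mu(z),\qquad\hat g_s(x,z)=\sqrt{\frac{e^{-m\hat\rho_s(x,z)}}{\hat Z_s(x)}}.
\end{align*}
For each $x$, the function $\hat g_s(x,\cdot)^2$ is a probability density with respect to $\mu$. Below, double integrals are with respect to $\mu\otimes\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu\otimes\mu)$. The \emph{free energy} and the \emph{readout error} of the translation are
\begin{align*}
\hat\Phi=-\sum_s\pi_s\int\ln\hat Z_s\,d\mu\qquad\text{and}\qquad\hat r_s=\iint\hat g_s(x,z)^2\,\ell(\hat h(x),h(z)).
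\end{align*}
Let $(\hat U_w\varphi)(x,z)=\varphi(\hat f_w(x),f_w(z))$. By Assumption~\ref{as:preserve}, $\hat U_w$ preserves integrals and is an isometry. Moreover, $\hat U_{a_1\ldots a_T}=\hat U_{a_1}\cdots\hat U_{a_T}$. We write $\rho_s,Z_s,g_s,\Phi,r_s,U_w$ for the same objects when the estimated network is replaced by the true one.

The key lemma shows that if the free energy is small, then the translation nearly respects the readouts and nearly commutes with the modules.

\begin{lemma}
\label{lem:balance}
Under Assumption~\ref{as:preserve},
\begin{align*}
m\sum_s\pi_s\hat r_s+N\sum_{s,a}\pi_sQ(s,a)\,\|\hat g_s-\hat U_a\hat g_a\|^2\le\hat\Phi.
\end{align*}
The same inequality holds without hats.
\end{lemma}

The proof is in Appendix~\ref{app:balance}. The next lemma bounds the free energy independently of $N$, and compares the two translations.

\begin{lemma}
\label{lem:compare}
Under Assumption~\ref{as:memory}, both $\Phi$ and $\hat\Phi$ are at most $M=b+m(\epsilon+\beta)$. In addition, $\sum_s\pi_s\|\hat g_s-g_s\|^2\le2m\epsilon$.
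\end{lemma}

The proof is in Appendix~\ref{app:compare}. To prove the theorem, place the vector $\hat g_s$ at left vertex $s$ of the bigram graph, and the vector $\hat U_a\hat g_a$ at right vertex $a$. Any two vertices are joined by a simple path of at most $2k$ heavy edges. By the two lemmas and the Cauchy--Schwarz inequality, any two of these vectors are within distance
\begin{align*}
\lambda=\sqrt{\frac{2kM}{\kappa N}}.
\end{align*}
Hence, for all $s$ and $a$, including pairs that never occur in training,
\begin{align*}
\|\hat U_a\hat g_s-\hat g_s\|\le\|\hat g_s-\hat g_a\|+\|\hat U_a\hat g_a-\hat g_s\|\le2\lambda.
\end{align*}
Fix a program $w$ of length $T$. Since each $\hat U_a$ is an isometry, telescoping gives $\|\hat U_w\hat g_s-\hat g_s\|\le2T\lambda$. In the same way, $\|U_wg_s-g_s\|\le2T\lambda$. Thus, $\hat G=\hat U_w\hat g_s$ and $G=U_wg_s$ satisfy
\begin{align}
\label{eq:close}
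\|\hat G-G\|^2\le\big(4T\lambda+\|\hat g_s-g_s\|\big)^2\le32T^2\lambda^2+2\|\hat g_s-g_s\|^2.
\end{align}
For each $x$, we have $\int\hat G(x,z)^2d\mu(z)=1$. The triangle inequality for $\ell$ therefore gives
\begin{align*}
\Err(w)\le\iint\hat G^2\,\ell(\hat Y_w(x),Y_w(z))+\iint\hat G^2\,\ell(Y_w(x),Y_w(z)).
\end{align*}
The first integral equals $\hat r_s$, because $\hat U_w$ preserves integrals. For the second, we use $\hat G^2\le2G^2+2(\hat G-G)^2$ and $\ell\le1$, which bound it by $2r_s+2\|\hat G-G\|^2$. Averaging over $s\sim\pi$, and using (\ref{eq:close}) and both lemmas, we obtain
\begin{align*}
\Err(w)\le\frac{3M}{m}+\frac{128kMT^2}{\kappa N}+8m\epsilon.
\end{align*}
We may assume $\epsilon+\beta\le b$, since otherwise the theorem is trivial. We may also assume $\beta>0$, by taking a limit. With $m=\sqrt{b/(\epsilon+\beta)}$, we have $M\le2b$, and the stated bound follows. \qed

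\section{Necessity of the Assumptions}
\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lower}. First, without reversibility, no choice of training programs gives polynomial sample complexity.

\begin{proposition}
\label{prop:lock}
Let $d,k\ge2$.
\begin{itemize}
\item[(i)] For every distribution over $[k]^*$, there are two networks on $\R^d$, whose readouts and module coordinates are QNNs, that differ on exactly one program. This program has probability at most $k^{-(d-1)}$.
\item[(ii)] Let $k=2$, and let programs and inputs in $\X=\{1,2\}^d$ be uniformly random. There are two networks, one of which has $\mu$-preserving modules, such that $\epsilon=2^{-d}$ for every $N$, but $\Err(w)=1$ for a program of length $d$.
\end{itemize}
\end{proposition}

Since either network in (ii) can be the true one, Assumption~\ref{as:preserve} is needed for both. Second, connectivity is the exact condition on the Markov chain for Theorem~\ref{thm:exact} to hold for all true networks.

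\begin{proposition}
\label{prop:connected}
Suppose that $\pi_a>0$ for all $a$, and that the edges of positive weight do not connect the bigram graph. Then there are two networks of dimension at most $k+1$, with invertible linear modules and a linear readout, that agree on the support of $\nu$ and differ on a program of length two. The same holds with bijective modules on a finite state space.
\end{proposition}

Finally, the ratio $T^2/N$ in Theorem~\ref{thm:robust} is the correct scale, up to factors polynomial in the memory.

\begin{proposition}
\label{prop:length}
Let $k=2$ with uniformly random programs, and let $\mu$ be the standard Gaussian on $\R^d$, where $d\ge2$. For every integer $T\ge4d\sqrt{N+1}$, there are two networks with orthogonal modules and a $1$-Lipschitz linear readout such that
\begin{align*}
\E_{w\sim\nu,\,x\sim\mu}\big[(\hat Y_w(x)-Y_w(x))^2\big]\le4^{2-d},
\end{align*}
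but $\hat Y_w(x)-Y_w(x)\sim\mathcal{N}(0,4)$ for some program $w$ of length $T$.
\end{proposition}

These networks satisfy Assumption~\ref{as:memory} with $b=O(d\log(d/\beta))$ for $\beta\le1$, using a partition into cubes. Under standard Gaussian label noise, the laws of the two training sets have KL divergence at most $4^{2-d}n/2$. Hence, any estimator that is accurate on all programs of length $T$ needs either $N+1>T^2/(16d^2)$ or $n=\Omega(4^d)$.

\section{Conclusion}

End-to-end labels suffice for compositional generalization when the modules are reversible. For invertible polynomial modules, a polynomial number of random examples identifies the function on all inputs and all programs. For measure-preserving modules with bounded memory, small error on long random programs implies small error on every sufficiently short program. Three questions remain open: the optimal exponents in Theorem~\ref{thm:exact}, whether training programs that are not Markov can avoid the quadratic length requirement under noise, and whether the results extend to tree-structured programs.

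\appendix

\section{Additional Related Work}
\label{app:related}

\textbf{Algebraic techniques.}
Observation fields come from the realization theory of polynomial systems~\citep{sontag}. Dimension arguments in that theory, like the escape from subvarieties in~\citep{emo}, show that \emph{some} short word is informative. Such a word can be exponentially unlikely, so these arguments do not give polynomial sample bounds. Minimizing a submodular function penalized by a rank is the idea behind principal partitions~\citep{fujishige} and the Harder--Narasimhan filtration~\citep{hn}. Deducing invariance from uniqueness is also standard in those settings. Lemma~\ref{lem:escape} uses a stable form of this idea, since our objective is only approximately invariant.

\medskip\noindent\textbf{Random walks and entropy.}
Random walks explore undirected graphs in time polynomial in the number of vertices~\citep{akllr}, and this phenomenon underlies the inference of permutation automata in~\citep{rivest}. Our theorems replace the number of vertices by the dimension or the entropy of the state. The principle that slow growth of entropy yields almost invariant measures is classical~\citep{kv}; see~\citep{bdky} for a quantitative form. Lemma~\ref{lem:balance} applies this principle to a Gibbs coupling between two networks. The combination lock in Proposition~\ref{prop:lock} goes back to Moore~\citep{moore}.

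\medskip\noindent\textbf{Novelty.}
The new results are Theorems~\ref{thm:exact} and~\ref{thm:robust}, whose main ingredients are Lemmas~\ref{lem:escape}, \ref{lem:degree} and~\ref{lem:balance}. The two corollaries follow from them by standard arguments.

\section{Proofs for Section~\ref{sec:exact}}

\subsection{Proof of Lemma~\ref{lem:auto}}
\label{app:auto}

Since $f_a$ is birational, $\sigma_a$ is an automorphism of $\R(x)=\R(x_1,\ldots,x_d)$. Since $\sigma_aY_w=Y_{aw}$, we have $\sigma_aF\subseteq F$. Let $\bar F$ be the algebraic closure of $F$ in $\R(x)$. Every subfield of $\R(x)$ containing $\R$ is finitely generated, so $[\bar F:F]<\infty$. The fields $\sigma_aF\subseteq F$ have the same transcendence degree, and hence the same algebraic closure in $\R(x)$. That is, $\sigma_a\bar F=\bar F$. It follows that
\begin{align*}
[\bar F:\sigma_aF]=[\sigma_a\bar F:\sigma_aF]=[\bar F:F]<\infty,
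\end{align*}
which forces $\sigma_aF=F$. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}
\label{app:escape}

In both cases, $\cL$ contains $F$ and is closed under intersections. Let $W\vee W'$ be the smallest member of $\cL$ containing $W$ and $W'$. We use three properties.
\begin{itemize}
\item[(a)] $\cL$ and $c$ are invariant under each $\sigma_a^{\pm1}$, by Lemma~\ref{lem:auto}.
\item[(b)] $c(F)=0$, and $c(W)\ge c(W')+1$ whenever $W\subsetneq W'$ are in $\cL$.
\item[(c)] $c(W\cap W')+c(W\vee W')\ge c(W)+c(W')$.
\end{itemize}
Property (b) holds because $W'/W$ is transcendental in case (I), and has degree at least two in case (II). Property (c) restates the inequalities $\trdeg(WW'/W')\le\trdeg(W/(W\cap W'))$ and $[WW':W']\le[W:W\cap W']$ for the compositum $WW'$.

Let $\bar c=\min\{c,H\}$, and for $\alpha>0$ define
\begin{align*}
J_s^\alpha(W)=\esc_s(W)-\alpha\bar c(W)\qquad\text{and}\qquad v_s(\alpha)=\inf_{W\in\cL}J_s^\alpha(W).
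\end{align*}
Taking $W=F$ shows that $v_s\le0$. As an infimum of affine functions with slopes in $[-H,0]$, the function $v_s$ is concave, nonincreasing and $H$-Lipschitz.

\medskip\noindent\emph{Step 1: choice of the penalty.}
Let $\alpha_0=\theta/(8H)$ and $\eta=\alpha_0/(3kH)$, and let $\alpha_j=\alpha_0+j\eta$ for $0\le j\le3kH$. For each $s$, the quantities $2v_s(\alpha_j)-v_s(\alpha_{j-1})-v_s(\alpha_{j+1})$ with $1\le j\le3kH-1$ are nonnegative, and their sum telescopes to at most $\eta H$. The total over all $s$ is at most $k\eta H$, and there are at least $2kH$ indices $j$. Hence, some $\alpha=\alpha_j\in[\alpha_0,2\alpha_0]$ satisfies
\begin{align}
\label{eq:flat}
2v_s(\alpha)-v_s(\alpha-\eta)-v_s(\alpha+\eta)\le\eta/2\qquad(\forall s\in[k]).
\end{align}
Fix this $\alpha$, and note that $\alpha H\le\theta/4$. Define the \emph{excess} $\ex_s(W)=J_s^\alpha(W)-v_s(\alpha)\ge0$.

\medskip\noindent\emph{Step 2: near-minimizers are unique.}
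We claim that for $W,W'\in\cL$,
\begin{align}
\label{eq:unique}
\ex_s(W)+\ex_s(W')<\eta/2\quad\Longrightarrow\quad W=W'.
\end{align}
Let $W_-=W\cap W'$ and $W_+=W\vee W'$. Comparing indicators for each program gives
\begin{align}
\label{eq:submod}
\esc_s(W_-)+\esc_s(W_+)\le\esc_s(W)+\esc_s(W').
\end{align}
Since $v_s\le0$, we have $\esc_s(W)\le\ex_s(W)+\alpha H$, and likewise for $W'$. Thus, $\esc_s(W_-)\le\eta/2+\theta/2\le\theta$. By hypothesis, $c(W_-)\le H$, so $\bar c=c$ on all four fields by (b). Then (c) and (\ref{eq:submod}) give
\begin{align*}
J_s^\alpha(W_-)+J_s^\alpha(W_+)\le J_s^\alpha(W)+J_s^\alpha(W')<2v_s(\alpha)+\eta/2.
\end{align*}
Evaluating $J_s^{\alpha+\eta}$ at $W_-$ and $J_s^{\alpha-\eta}$ at $W_+$, we find
\begin{align*}
v_s(\alpha+\eta)+v_s(\alpha-\eta)<2v_s(\alpha)+\eta/2-\eta\big(c(W_-)-c(W_+)\big).
\end{align*}
Together with (\ref{eq:flat}), this gives $c(W_-)-c(W_+)<1$. By (b), $W_-=W_+$, which proves (\ref{eq:unique}).

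\medskip\noindent\emph{Step 3: near-minimizers are invariant.}
Let $0<\iota<\min\{\gamma\alpha H,\eta/8\}$, and for each $s$ choose $W_s\in\cL$ with $\ex_s(W_s)\le\iota$. We have $Y_{au}\in W$ if and only if $Y_u\in\sigma_a^{-1}W$. Hence, (\ref{eq:nu}) and (a) imply that for every $W\in\cL$,
\begin{align}
\label{eq:recursion}
J_s^\alpha(W)=\gamma\big(\one[h\notin W]-\alpha\bar c(W)\big)+(1-\gamma)\sum_aQ(s,a)\,J_a^\alpha(\sigma_a^{-1}W).
\end{align}
Define
\begin{align*}
\bar v=\sum_s\pi_sv_s(\alpha),\qquad q=\sum_s\pi_s\one[h\notin W_s],\qquad E=\sum_{s,a}\pi_sQ(s,a)\ex_a(\sigma_a^{-1}W_s).
\end{align*}
We apply (\ref{eq:recursion}) to $W_s$ and average over $s\sim\pi$. Since $\pi$ is stationary,
\begin{align*}
\bar v+\iota\ge\gamma(q-\alpha H)+(1-\gamma)(\bar v+E).
\end{align*}
Rearranging and dividing by $\gamma$, with $\bar v\le0$ and $(1-\gamma)/\gamma=N$, we get
\begin{align}
\label{eq:qE}
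q+NE\le\alpha H+\iota/\gamma\le4\alpha_0H\le1/2.
\end{align}
In particular, every heavy edge $(s,a)$ satisfies
\begin{align*}
\ex_a(\sigma_a^{-1}W_s)\le\frac{4\alpha_0H}{\kappa N}\le\frac{\alpha_0}{8kH}=\frac{3\eta}{8}.
\end{align*}
Since $\ex_a(W_a)<\eta/8$, (\ref{eq:unique}) shows that $W_s=\sigma_aW_a$ for every heavy edge $(s,a)$.

Label left vertex $s$ of the bigram graph by $W_s$, and right vertex $a$ by $\sigma_aW_a$. By Assumption~\ref{as:connected}, all labels equal a single field $W_*$. Thus, $\sigma_aW_*=W_*$ for all $a$. By (\ref{eq:qE}), we have $q<1$, so $h\in W_*$. Therefore, $W_*$ contains every $Y_w$, and $W_*=F$.

It follows that $-v_s(\alpha)=\ex_s(F)\le\iota$ for all $s$. Since $\iota$ can be arbitrarily small, $v_s(\alpha)=0$. Hence, every $W\in\cL\setminus\{F\}$ satisfies $\esc_s(W)\ge\alpha\bar c(W)\ge\alpha_0$. \qed

\subsection{Proof of Lemma~\ref{lem:degree}}
\label{app:degree}

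Let $\nu_s'$ and $\esc_s'$ be defined like $\nu_s$ and $\esc_s$, but with mean length $N_1$, and let $\gamma'=1/(N_1+1)\ge\gamma$. Since $1-\gamma'\le1-\gamma$, we have $\nu_s'\le(\gamma'/\gamma)\nu_s$. Hence, $\esc_s'(W)\le\gamma'\le1/(32d)$. Also, under $\nu_s'$, a program has length at least $L$ with probability $(1-\gamma')^L\le1/(32d)$.

Let $S=\{u:|u|<L\text{ and }Y_u\in W\}$, and let $W_0$ be the algebraic closure of $\R(Y_u:u\in S)$ in $F$. The two bounds above give $\esc_s'(W_0)\le1/(16d)$. Now apply case (I) of Lemma~\ref{lem:escape} with mean length $N_1$, $\theta=1$ and $H=d$. It shows that $W_0=F$.

Therefore, $\{Y_u:u\in S\}$ contains a transcendence basis $t=(t_1,\ldots,t_r)$ of $F$ over $\R$. Each $t_i$ lies in $W$ and is a polynomial of degree at most $D^L$. Complete $t$ to a transcendence basis of $\R(x)$ using a set $x_I$ of $d-r$ coordinates.

We use the following form of B\'ezout's inequality: if $g_1,\ldots,g_d\in\R[x]$ are algebraically independent, then $[\R(x):\R(g)]\le\prod_i\deg g_i$. (The left side is the number of points in a generic complex fiber of $g$.) It gives $[\R(x):\R(t,x_I)]\le D^{dL}$. Since $F$ is algebraic over $\R(t)$, the coordinates $x_I$ are algebraically independent over $F$. Hence, elements of $F$ that are linearly independent over $\R(t)$ remain so over $\R(t,x_I)$. We conclude that
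\begin{align*}
[F:W]\le[F:\R(t)]\le[\R(x):\R(t,x_I)]\le D^{dL}\le2^B.
\end{align*}
This proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}
\label{app:corexact}

Since $\kappa N\ge32B$ and $N\ge3$, we have $\epsilon_0\ge N^{-2}$. Let $L'=\lceil(N+1)\ln(2/\epsilon_0)\rceil=O(N\log N)$, so that $|w|\ge L'$ has probability at most $\epsilon_0/2$ under $\nu$. To each network in $\mathcal{H}$, associate the set
\begin{align*}
A=\{(x,w):|w|<L'\text{ and }\hat Y_w(x)\ne Y_w(x)\}.
\end{align*}
A nonzero polynomial is nonzero $\mu$-almost everywhere. Thus, by Theorem~\ref{thm:exact}, if the network does not achieve function identification, then $A$ has probability at least $\epsilon_0/2$ under $\mu\otimes\nu$.

For fixed $(x,w)$ with $|w|<L'$, the value $\hat Y_w(x)$ is a polynomial in the $P$ coefficients of the network, of degree at most $1+D+\cdots+D^{|w|}\le D^{L'}$. If membership of each point in a family of sets is decided by the sign of one polynomial of degree at most $\Delta\ge2$ in $P$ parameters, then the family has VC dimension $O(P\log\Delta)$~\citep{goldberg}. Hence, the sets $A$ have VC dimension $V=O(PN\log N\log D)$.

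By the relative form of the VC inequality~\citep{blumer}, $n=O((V\log(1/\epsilon_0)+\log(1/\delta))/\epsilon_0)$ examples ensure that, with probability at least $1-\delta$, every such set of probability at least $\epsilon_0/2$ contains at least $\epsilon_0n/4$ examples. On this event, a network that fails function identification mismatches at least $\epsilon_0n/4-\epsilon_0n/10>\epsilon_0n/10$ labels. The true network mismatches at most $\epsilon_0n/10$ labels, so the failing network is not a minimizer. \qed

\section{Proofs for Section~\ref{sec:robust}}

\subsection{Proof of Lemma~\ref{lem:balance}}
\label{app:balance}

Since $0\le\hat\rho_s\le1$, all functions below are bounded. Let $\ell_0(x,z)=\ell(\hat h(x),h(z))$ and $\hat\Phi_s=-\int\ln\hat Z_s\,d\mu$. By (\ref{eq:nu}),
\begin{align}
\label{eq:rho}
\hat\rho_s=\gamma\ell_0+(1-\gamma)\sum_aQ(s,a)\,\hat U_a\hat\rho_a.
\end{align}
By definition, $\ln\hat g_s^2+m\hat\rho_s=-\ln\hat Z_s(x)$. We integrate this identity against the density $\hat g_s^2$, whose $x$-marginal is $\mu$, and substitute (\ref{eq:rho}). This gives
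\begin{align}
\label{eq:energy}
\hat\Phi_s=\gamma\iint\hat g_s^2\big(\ln\hat g_s^2+m\ell_0\big)+(1-\gamma)\sum_aQ(s,a)\iint\hat g_s^2\big(\ln\hat g_s^2+m\hat U_a\hat\rho_a\big).
\end{align}
The first integral is at least $m\hat r_s$, since $\iint\hat g_s^2\ln\hat g_s^2\ge0$ by Jensen's inequality. For the others, note that
\begin{align*}
m\hat U_a\hat\rho_a=-\ln(\hat U_a\hat g_a)^2-\ln\hat Z_a(\hat f_a(x)).
\end{align*}
The function $(\hat U_a\hat g_a)^2$ is a probability density, because $\hat U_a$ preserves integrals. Since $\hat f_a$ preserves $\mu$, the last term integrates against $\hat g_s^2$ to $\hat\Phi_a$. Thus,
\begin{align*}
\iint\hat g_s^2\big(\ln\hat g_s^2+m\hat U_a\hat\rho_a\big)=\KL\big(\hat g_s^2\,\big\|\,(\hat U_a\hat g_a)^2\big)+\hat\Phi_a\ge\|\hat g_s-\hat U_a\hat g_a\|^2+\hat\Phi_a,
\end{align*}
where we used $\KL(p\|q)\ge\int(\sqrt p-\sqrt q)^2$. Now average (\ref{eq:energy}) over $s\sim\pi$. By stationarity, $\sum_{s,a}\pi_sQ(s,a)\hat\Phi_a=\hat\Phi$, so
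\begin{align*}
\gamma\hat\Phi\ge\gamma m\sum_s\pi_s\hat r_s+(1-\gamma)\sum_{s,a}\pi_sQ(s,a)\|\hat g_s-\hat U_a\hat g_a\|^2.
\end{align*}
Dividing by $\gamma$ proves the inequality. The version without hats is the special case in which the two networks coincide. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

Let $A(x)$ be the cell containing $x$. For $z\in A(x)$, we have $\rho_s(x,z)\le\beta$. Hence, $Z_s(x)\ge\mu(A(x))e^{-m\beta}$, and so $\Phi\le b+m\beta$.

Next, let $e_s(x)=\E_{u\sim\nu_s}[\ell(\hat Y_u(x),Y_u(x))]$, so that $\sum_s\pi_s\int e_s\,d\mu=\epsilon$. By the triangle inequality, $|\hat\rho_s(x,z)-\rho_s(x,z)|\le e_s(x)$ for all $z$. Consequently, $|\ln\hat Z_s(x)-\ln Z_s(x)|\le me_s(x)$, which gives $\hat\Phi\le\Phi+m\epsilon\le M$.

The same two inequalities give $\hat g_s(x,z)\ge e^{-me_s(x)}g_s(x,z)$. Since $\int g_s(x,z)^2d\mu(z)=1$ for each $x$,
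\begin{align*}
\|\hat g_s-g_s\|^2=2-2\iint\hat g_sg_s\le2\int\big(1-e^{-me_s}\big)d\mu\le2m\int e_s\,d\mu.
\end{align*}
Averaging over $s\sim\pi$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:robust}}
\label{app:corrobust}

Fix a network in $\mathcal{H}$, and let $\xi=(\hat Y_w(x)-y)^2-(Y_w(x)-y)^2$ be its excess loss on one example. Then $|\xi|\le1$, $\E[\xi]=\E[(\hat Y_w(x)-Y_w(x))^2]$, and $\E[\xi^2]\le4\E[\xi]$. By Bernstein's inequality, the empirical mean of $\xi$ is nonpositive with probability at most $\exp(-n\E[\xi]/10)$. The least squares estimator has a nonpositive empirical mean. Thus, by a union bound over $\mathcal{H}$, with probability at least $1-\delta$ it satisfies
\begin{align*}
\epsilon^2\le\E[\xi]\le\frac{10\ln(|\mathcal{H}|/\delta)}{n}.
\end{align*}
It remains to apply Theorem~\ref{thm:robust} with $\sqrt{\epsilon+\beta}\le\sqrt\epsilon+\sqrt\beta$. \qed

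\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lock}}

For (i), choose a program $s=s_1\ldots s_{d-1}$ of probability at most $k^{-(d-1)}$. The first network is
\begin{align*}
h(x)=x_d^2,\qquad f_a(x)_1=0,\qquad f_a(x)_{i+1}=\one[a=s_i]\cdot x_i^2\quad(1\le i\le d-1).
\end{align*}
The second is the same, except that $\hat f_a(x)_2=0$. On programs shorter than $d-1$, the update of the second coordinate does not reach the output, so the networks agree. On programs longer than $d-1$, both output zero. On a program $w$ of length $d-1$, they output $\one[w=s]\cdot x_1^{2^d}$ and zero, respectively.

For (ii), the first network has identity modules and $h=0$. The second has modules $\hat f_a(x)=(x_2,\ldots,x_d,a)$ and readout $\hat h(x)=\one[x=(1,\ldots,1)]$. After a uniformly random program of any given length, its state is uniformly distributed, so $\epsilon=2^{-d}$. On the program consisting of $d$ ones, the networks disagree for every input. \qed

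\subsection{Proof of Proposition~\ref{prop:connected}}

Let $\mathcal{C}$ be the set of components of the graph formed by the edges of positive weight. No vertex is isolated, so each component contains vertices from both sides, and $2\le|\mathcal{C}|\le k$. Let $\mathrm{in}(a)$ be the component of right vertex $a$, and let $\mathrm{out}(a)$ be the component of left vertex $a$. Every program $a_1\ldots a_T$ in the support of $\nu$ satisfies $\mathrm{out}(a_t)=\mathrm{in}(a_{t+1})$ for all $t<T$.

The state has an accumulator $x_0$ and a register $x_C$ for each $C\in\mathcal{C}$. Both readouts return $x_0$. Choose permutations $\tau_a$ of $\mathcal{C}$ with $\tau_a(\mathrm{out}(a))=\mathrm{in}(a)$, and define
\begin{align*}
f_a(x)_0=x_0+x_{\mathrm{in}(a)}\qquad\text{and}\qquad f_a(x)_C=x_{\tau_a(C)}.
\end{align*}
Define $\hat f_a$ in the same way, except that $\hat f_a(x)_C=-x_{\tau_a(C)}$ for $C\neq\mathrm{out}(a)$.

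The networks agree on the empty program. On any other program in the support of $\nu$, induction shows that in both networks, register $\mathrm{out}(a_t)$ holds the initial value $x_{\mathrm{in}(a_1)}$ after step $t$. Hence, both output $x_0+Tx_{\mathrm{in}(a_1)}$. However, there are modules $a,a'$ with $\mathrm{out}(a)\neq\mathrm{in}(a')$, and for these,
\begin{align*}
Y_{aa'}(x)-\hat Y_{aa'}(x)=2x_{\tau_a(\mathrm{in}(a'))}.
\end{align*}
All modules are integer matrices of determinant $\pm1$. Reducing modulo $3$ gives the finite example. \qed

\subsection{Proof of Proposition~\ref{prop:length}}

Let $r=d-1$. Identify $\R^d$ with the symmetric tensors of order $r$ over $\R^2$, with the standard orthonormal basis $e_0,\ldots,e_r$. Rotation of the plane by the angle $t$ induces a one-parameter group of orthogonal matrices $O(t)$ with
\begin{align*}
O(t)e_0=(\cos t,\sin t)^{\otimes r}=\sum_{j=0}^r\binom{r}{j}^{1/2}\cos^{r-j}(t)\sin^j(t)\,e_j.
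\end{align*}
Let $\tau=\pi/(2T)$, where $\pi$ now denotes the usual constant. The first network has modules $f_1=O(\tau)^\top$ and $f_2=O(-\tau)^\top$, and readout $h(x)=x_0$. Then $Y_w(x)=\langle O(\tau S)e_0,x\rangle$, where $S$ is the number of ones in $w$ minus the number of twos. Let $\Sigma$ be the reflection that negates $x_r$. The second network has modules $\hat f_a=\Sigma f_a\Sigma$ and the same readout. Then $\hat Y_w(x)=Y_w(\Sigma x)$, so
\begin{align*}
Y_w(x)-\hat Y_w(x)=2\sin^r(\tau S)\,x_r.
\end{align*}
For the program consisting of $T$ ones, this difference is $2x_r\sim\mathcal{N}(0,4)$.

For $w\sim\nu$, the variable $S$ is a sum of $|w|$ independent random signs. Comparison with Gaussian moments gives $\E[S^{2r}\mid|w|]\le(2r-1)!!\,|w|^r$. The length $|w|$ is stochastically dominated by an exponential variable of mean $N+1$, so $\E[|w|^r]\le r!\,(N+1)^r$. Both $(2r-1)!!$ and $r!$ are at most $r^r$. Therefore,
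\begin{align*}
\E\big[(Y_w(x)-\hat Y_w(x))^2\big]\le4\tau^{2r}\,\E[S^{2r}]\le4\big(\tau r\sqrt{N+1}\big)^{2r}\le4(\pi/8)^{2r}\le4^{1-r}=4^{2-d}.
\end{align*}
This proves the proposition. \qed

\end{document}
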